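# A Short Proof of Joubert's Theorem on the Optimal Restart Frequency for GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Hermitian positive definite systems, the Chebyshev bound leads to an explicit estimate of the work done by restarted GMRES, as a function of the restart frequency $s$. Joubert proved, using power series and discrete convolutions, that this estimate has a unique minimizer and is strictly monotone on each side of it. This paper gives a proof of a few lines, based on writing the convergence rate per iteration as an integral of $\tanh$. The same proof applies to convex iteration costs that are bounded below by a positive increasing affine function, and to the Chebyshev estimate for normal matrices whose spectrum lies in an ellipse with distinct real foci in the open right half plane.

**KEY WORDS** GMRES; Restarting; Chebyshev bound; Concavity

## 1. Introduction

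Let

$$Au=b \tag{1.1}$$

be a nonsingular linear system. The method GMRES($s$) [8] minimizes the residual norm over a Krylov space of dimension $s$, and then starts again from the resulting iterate. Long cycles improve the bound on the convergence rate, but they also raise the cost of each iteration.

Joubert [3] studied this tradeoff for Hermitian positive definite (HPD) matrices by means of an explicit work function $w(s)$. His main result, Theorem 4.1 of [3], states that $w$ decreases strictly to a single minimum and then increases strictly. His proof solves the equation $w'(s)=0$ for a ratio of cost parameters and shows that the resulting function of $s$ is monotone. This takes a change of variable, two power series arguments, and a lemma on the convolution of the sequence $1/(n+1)$ with itself.

We know of no other published proof. A shorter one can be assembled from the l'Hospital-type rules for piecewise monotonicity of Pinelis [7] and Yang [10, Theorem 8]. On that route one must find the monotonicity pattern of a function of the form $(px+q)\coth x$, for instance by the convexity calculation in [3, section 4.2], and then check an endpoint sign and apply the rule.

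The proof given here needs no series, lemma or monotonicity rule. After a factor $s$ is cancelled, $w$ is an affine function divided by an integral of $\tanh$, and the only nontrivial inequality used is $\tanh''<0$ on $(0,\infty)$.

The general ideas involved are classical. Integral means preserve convexity and concavity (see Bruckner and Ostrow [1]). Ratios of convex and concave functions are the subject of fractional programming [5], [9]. Differentiating the numerator given by the quotient rule is also the device behind [7] and [10]. Monotonicity of $x^{-1}\log\cosh x$ appears in [4]. What is contributed here is the observation that the concavity of this function gives Joubert's theorem at once.

Section 2 defines the work function. Section 3 proves the theorem, recovers the behavior of the minimizer for large condition number, and extends the theorem to ellipses. All proofs are self-contained.

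## 2. Definition of the work function

We recall the model of [3, section 4]. Let $A$ be HPD with condition number $\kappa>1$, and put

$$\gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}>0 .$$

By the Chebyshev bound, each cycle of length $s$ multiplies the residual norm by at most $1/\cosh\gamma s$. Apart from rounding, $\log\zeta^{-1}/\log\cosh\gamma s$ cycles therefore suffice to reach a relative residual $\zeta$. If the average cost of an iteration is $a_ws+b_w$, the total work is estimated by

$$w(s)=\frac{s\,(a_ws+b_w)\log\zeta^{-1}}{\log\cosh\gamma s}. \tag{2.1}$$

Since $\cosh$ is even, this is the function (4.4) of [3]. As in that paper, $s$ ranges over all positive reals.

The Chebyshev bound serves only to motivate (2.1). The results below concern explicit work estimates, and not the actual cost of GMRES($s$) on a particular system.

## 3. The optimal restart frequency

### 3.1. The HPD case

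The following is Theorem 4.1 of [3], with the monotonicity expressed by the sign of the derivative.

**Theorem 3.1.** *Let $a_w>0$, $b_w>0$, $0<\zeta<1$ and $\kappa>1$. Then the function $w$ in (2.1) has exactly one minimizer $s_{opt}$ on $(0,\infty)$. Moreover, $w'<0$ on $(0,s_{opt})$ and $w'>0$ on $(s_{opt},\infty)$.*

*Proof.* Write $w=\ell/\rho$, where $\ell(s)=(a_ws+b_w)\log\zeta^{-1}$ and

$$\rho(s)=\frac{\log\cosh\gamma s}{s}=\int_0^\gamma\tanh(st)\,dt. \tag{3.1}$$

The integral shows that $0<\rho(s)<\gamma$ and that $\rho(s)\to0$ as $s\downarrow0$. Hence $w\to\infty$ at both ends of $(0,\infty)$, and $w$ has a minimizer $s_{opt}$.

Since $\tanh''=-2\tanh/\cosh^2$ is negative on $(0,\infty)$, we have $\rho''(s)=\int_0^\gamma t^2\tanh''(st)\,dt<0$. As $\ell$ is positive and affine,

$$(\rho^2w')'=(\ell'\rho-\ell\rho')'=-\ell\rho''>0. \tag{3.2}$$

Thus $\rho^2w'$ is strictly increasing. It vanishes at $s_{opt}$, so it is negative to the left of $s_{opt}$ and positive to the right. ∎

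In particular, the minimum of $w$ over the positive integers is attained at $\max\{1,\lfloor s_{opt}\rfloor\}$ or at $\lceil s_{opt}\rceil$.

Joubert also finds the size of $s_{opt}$ for large $\kappa$, using a monotonicity property established within his proof. His formulas follow equally well from (3.1).

**Corollary 3.1** ([3, section 4.1]). *Fix $a_w>0$, $b_w>0$ and $0<\zeta<1$. As $\kappa\to\infty$,*

$$s_{opt}\sim\left(\frac{3b_w\kappa}{4a_w}\right)^{1/3},\qquad w(s_{opt})\sim\frac{a_w\kappa}{2}\log\zeta^{-1}.$$

*Proof.* Let $M(x)=x^{-1}\log\cosh x=\int_0^1\tanh(xt)\,dt$, so that $\rho(s)=\gamma M(\gamma s)$. Put $G(x)=M(x)-xM'(x)$. At $x=\gamma s_{opt}$, the equation $\ell'\rho=\ell\rho'$ becomes

$$G(x)=\frac{\gamma b_w}{a_w}\,M'(x). \tag{3.3}$$

The integral gives $0<M'\le 1/2$, and $\gamma\sim2/\sqrt\kappa$. So the right side of (3.3) tends to zero. On the other hand, $G$ does not depend on $\kappa$, $G(0)=0$, and $G'=-xM''>0$ on $(0,\infty)$. It follows that $x\to0$.

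The Taylor expansion $M(x)=x/2-x^3/12+O(x^5)$ now gives $G(x)\sim x^3/6$ and $M'(x)\to1/2$. By (3.3), $x^3\sim3\gamma b_w/a_w$, and therefore

$$s_{opt}^3\sim\frac{3b_w}{a_w\gamma^2}\sim\frac{3b_w\kappa}{4a_w}.$$

Finally, $s_{opt}\to\infty$ and $\log\cosh x\sim x^2/2$, so (2.1) gives

$$w(s_{opt})\sim\frac{2a_w}{\gamma^{2}}\log\zeta^{-1}\sim\frac{a_w\kappa}{2}\log\zeta^{-1}. \qquad ∎$$

### 3.2. Ellipses with real foci and convex iteration costs

Now let $A$ be normal, with spectrum in the elliptical region having center $d$, real semiaxis $a$ and foci $d\pm c$, where $0<c\le a<d$. In this subsection, put

$$\mu=\operatorname{arccosh}(a/c),\qquad \gamma=\operatorname{arccosh}(d/c),$$

so that $0\le\mu<\gamma$. The Chebyshev bound for one cycle is then $\cosh\mu s/\cosh\gamma s$; see [6] and [3, (3.2)]. If the average cost of an iteration is $p(s)$, the work estimate becomes

$$W(s)=\frac{s\,p(s)\log\zeta^{-1}}{\log\cosh\gamma s-\log\cosh\mu s}. \tag{3.4}$$

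For $p(s)=a_ws+b_w$ and $c<a$, this is the upper estimate $w_+$ of [3, (4.6)]. Joubert proves uniqueness of the minimizer for a rescaled limit of $w_+$, taken as $a/d\to1$ with $c/a$ fixed. The next result needs no limit.

**Theorem 3.2.** *Let $0\le\mu<\gamma$ and $0<\zeta<1$. Let $p$ be convex and twice differentiable on $(0,\infty)$, with $p(s)\ge a_ws+b_w$ for some $a_w,b_w>0$. Then the function $W$ in (3.4) has exactly one minimizer on $(0,\infty)$. Moreover, $W'<0$ to the left of the minimizer and $W'>0$ to the right.*

*Proof.* Write $W=\ell/\rho$, where now $\ell=p\log\zeta^{-1}$ and

$$\rho(s)=\frac{\log\cosh\gamma s-\log\cosh\mu s}{s}=\int_\mu^\gamma\tanh(st)\,dt .$$

As before, $0<\rho<\gamma$, $\rho''<0$, and $\rho(s)\to0$ as $s\downarrow0$. By the lower bound on $p$, the function $W$ tends to infinity at both ends of $(0,\infty)$, and so it has a minimizer. Since

$$(\rho^2W')'=\ell''\rho-\ell\rho''>0,$$

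the derivative $W'$ is negative to the left of that point and positive to the right. ∎

The hypothesis on $p$ covers the GMRES vector operation count $s+4+2/s$ of [3, Table 1], with any constant cost for the matrix–vector product added. There is thus no need to replace this count by an affine function.

Theorem 3.2 concerns the Chebyshev estimate only. It makes no claim about the best polynomial bound on an ellipse, which can be smaller [2], or about ellipses with nonreal foci.

## 4. Conclusions

Joubert's theorem follows from the strict concavity of the Chebyshev convergence rate per iteration, which is visible in the integral (3.1). His formulas for large $\kappa$ follow from the same integral. Changing its lower limit gives the corresponding theorem for the Chebyshev estimate on ellipses with distinct real foci in the open right half plane.
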